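# Loss of the initial condition in a space-time Galerkin method for distributed control problems with energy regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what the space-time finite element method computes for an energy-regularized advection-diffusion control problem when the state and the adjoint are both given zero initial values. The regularization parameter is fixed, and the diffusion coefficient may jump across a moving interface. For Lagrange elements of any degree on shape-regular simplicial meshes, the method converges to the optimal state if and only if the exact adjoint vanishes at the initial time. Every weak limit point solves another control problem, in which the initial state is a second control, penalized by a bounded operator $R\ge 2I$. On quasi-uniform meshes satisfying an obliqueness condition, we prove that $R=2I$ and find the exact energy defect. On quasi-uniform meshes made of time layers, we prove that $R\neq 2I$. We also compute $R$ for the one-dimensional heat equation with linear elements on uniform meshes.

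## 1. Introduction

Let $\Omega\subset\mathbb R^m$, $m\ge1$, be a bounded Lipschitz polytope, and put $Q_T:=\Omega\times(0,T)$. We are given a divergence-free velocity $\mathbf v\in L^\infty(Q_T)^m$ and a measurable coefficient $\kappa$ lying between two positive constants. The state equation is

$$
\partial_tu+\mathbf v\cdot\nabla u-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }Q_T,\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(0)=\xi, \tag{1.1}
$$

and its solution is written $u(f,\xi)$. A two-valued $\kappa$ whose interface is carried by $\mathbf v$ gives the setting of Nguyen, Hoang, Le, and Ta [1]. Let $W:=L^2(0,T;H^1_0(\Omega))$, with $\|w\|_W^2:=\int_{Q_T}\kappa|\nabla w|^2$. For a target $u_d\in L^2(Q_T)$ and a fixed $\eta>0$, the control problem reads

$$
\min_{f\in W'}\ \frac12\|u(f,0)-u_d\|_{L^2(Q_T)}^2+\frac\eta2\|f\|_{W'}^2. \tag{1.2}
$$

We write $f^*$, $u^*$, $p^*$, and $J^*$ for its optimal control, state, adjoint, and value.

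Let $W_h\subset W$ be a continuous finite element space on a mesh of $Q_T$, and let $U_h$ consist of its members that vanish at $t=0$. The error analysis in [1, Section 4] takes the state in $U_h$ and the adjoint in $W_h$. The computations in [1, Section 5] take both in $U_h$. We call this second method the *equal-space scheme*. It arises naturally: one obtains it by inserting the standard Galerkin solver for (1.1) into (1.2) and leaving the control undiscretized.

The adjoint has no reason to vanish at $t=0$, so its approximation must be poor there. We ask whether the damage stays near $t=0$ and, if it does not, which problem the scheme solves in the limit.

### 1.1. Relevant literature

The Galerkin solver with trial and test space $U_h$ is due to Steinbach [2], whose estimate gives convergence for the heat equation with any fixed source in $W'$. It was extended to moving interfaces in [3]. For energy regularization, Langer, Steinbach, Tröltzsch, and Yang [4] proved discrete stability for any adjoint space containing $U_h$. They also proved first-order convergence for the adjoint space $W_h$ and solutions in $H^2(Q_T)$. Estimates under piecewise regularity are given in [1], again for $W_h$. The distance to the target under the coupling $\eta=h^2$ is studied in [5].

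The known negative results for these methods concern stability constants. Stevenson and Westerdiep [6] used a temporal sawtooth to show that the solver of [2] is not quasi-optimal in the natural norm. Obstructions to uniform stability on meshes without time slabs are given in [7]. Wrong limits with other causes occur for discretized control constraints [8], and spurious grid oscillations are a classical difficulty in the control of waves [9]. We know of no earlier result on the limit of the equal-space scheme.

We use the Riccati decoupling of Lions [10], superapproximation in the sense of Nitsche and Schatz [11], and oscillating test functions as in homogenization. For linear elements, our oscillating function is the sawtooth of [6], up to shift and scaling. The rigidity expressed in Lemma 4.6 is the mechanism behind locking in anisotropic diffusion [12].

### 1.2. Contributions and outline

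We show that the state loses its initial condition in the limit, although every discrete state satisfies it exactly. On any shape-regular mesh sequence with $h\to0$, every weak limit point of the equal-space scheme solves

$$
\min_{f\in W',\ \xi\in L^2(\Omega)}\ \frac12\|u(f,\xi)-u_d\|_{L^2(Q_T)}^2+\frac\eta2\|f\|_{W'}^2+\frac\eta2(R\xi,\xi)_{L^2(\Omega)}, \tag{1.3}
$$

where $R$ is self-adjoint, independent of $u_d$, and satisfies $2I\le R\le CI$. The limit equals $u^*$ exactly when $p^*(0)=0$, which confines the target to a closed subspace of infinite codimension. No regularity of the interface or of the solution is assumed.

The operator $R$ depends on the meshes. On the quasi-uniform *oblique* meshes of Section 4.3, it equals $2I$ for every $\kappa$, $\mathbf v$, $\eta$, dimension, and polynomial degree. On the quasi-uniform *layered* meshes of Section 4.4, it differs from $2I$. We also show that no bounded number of additional adjoint functions restores convergence for all targets, whereas a number growing arbitrarily slowly can. These results identify limits for fixed $\eta$ and give no rates. They do not contradict the estimates proved in [1, 4, 5].

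Section 2 fixes the notation, and Section 3 studies the optimality system without its initial condition. Section 4 contains the convergence analysis. Two explicit examples follow in Section 5.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q_T)$, and add the subscript $\Omega$ for $L^2(\Omega)$. The spatial gradient is $\nabla$, and $\mathrm D:=(\nabla,\partial_t)$. Let $U:=\{w\in W:\partial_tw\in W'\}$, and let $U_0$ and $U_T$ be its subspaces of functions vanishing at $t=0$ and at $t=T$, respectively. For $w\in U$ and $\varphi\in W$, set

$$
b(w,\varphi):=(\kappa\nabla w,\nabla\varphi),\qquad a(w,\varphi):=\langle\partial_tw,\varphi\rangle+(\mathbf v\cdot\nabla w,\varphi)+b(w,\varphi).
$$

The form $b$ is also used on $W\times W$.

We recall the following facts [10, Chapter III]. The space $U$ embeds into $C([0,T];L^2(\Omega))$, and integration by parts in time holds in $U$. The map $w\mapsto(a(w,\cdot),w(0))$ is an isomorphism from $U$ onto $W'\times L^2(\Omega)$. Since the advection term is skew-symmetric,

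$$
a(w,w)=\|w\|_W^2+\tfrac12\|w(T)\|_\Omega^2-\tfrac12\|w(0)\|_\Omega^2\qquad\forall w\in U. \tag{2.1}
$$

Finally, $\mathcal D$ denotes the smooth functions on $\overline{Q_T}$ that vanish near the lateral boundary. The sets $\mathcal D\cap U_0$ and $\mathcal D\cap U_T$ are dense in $U_0$ and $U_T$, respectively, and both are dense in $W$.

## 3. Reduced optimality system without the initial condition

We call $(u,p)\in U\times W$ an *extremal* for the target $u_d$ if

$$
a(u,\varphi)+\eta^{-1}b(p,\varphi)=0\qquad\forall\varphi\in W, \tag{3.1}
$$

$$
a(\phi,p)=(u-u_d,\phi)\qquad\forall\phi\in U_0. \tag{3.2}
$$

Adding the condition $u(0)=0$ gives the reduced optimality system of [1, 4].

As in [1, Section 3], compactly supported test functions in (3.2) show that $p\in U$ and that $p$ solves the adjoint equation. Integration by parts then gives $p(T)=0$ and

$$
a(\phi,p)=(u-u_d,\phi)-(p(0),\phi(0))_\Omega\qquad\forall\phi\in U. \tag{3.3}
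$$

Let $(u',p')$ be an extremal for any target. Taking $\phi=u'$ and using (3.1) for $(u',p')$, we obtain

$$
(u,u')+\eta^{-1}b(p,p')=(u_d,u')+(p(0),u'(0))_\Omega. \tag{3.4}
$$

**Lemma 3.1.**

1. *For each $\xi\in L^2(\Omega)$, exactly one extremal satisfies $u(0)=\xi$. It equals $(u^*+u^\xi,p^*+p^\xi)$, where $(u^\xi,p^\xi)$ is the corresponding extremal for the zero target.*

2. *The operator $P\xi:=p^\xi(0)$ is bounded, self-adjoint, and nonnegative on $L^2(\Omega)$, and*
$$
(P\xi,\xi)_\Omega=\|u^\xi\|^2+\eta^{-1}\|p^\xi\|_W^2,\qquad (p^*(0),\xi)_\Omega=-(u_d,u^\xi). \tag{3.5}
$$

3. *The bounded map $u_d\mapsto p^*(0)$ has dense range in $L^2(\Omega)$. In particular, its kernel has infinite codimension.*

4. *If $R\ge2I$ is bounded and self-adjoint, the solution of (1.3) is given by the unique extremal with $p(0)=-\eta Ru(0)$. Its initial value is $u(0)=-(P+\eta R)^{-1}p^*(0)$.*

*Proof.* For $u\in U$, define $p$ by (3.1) and put

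$$
F(u):=\tfrac12\|u-u_d\|^2+\tfrac\eta2\|a(u,\cdot)\|_{W'}^2=\tfrac12\|u-u_d\|^2+\tfrac1{2\eta}\|p\|_W^2 .
$$

Then $F'(u)\phi=(u-u_d,\phi)-a(\phi,p)$. Hence the extremals with $u(0)=\xi$ are the critical points of $F$ on the affine space $\{u(0)=\xi\}$. On that space, $F$ is strictly convex and coercive. This and linearity prove the first statement.

For the zero target, $F(u^\xi)\le F(u(0,\xi))\le C\|\xi\|_\Omega^2$. By (3.4), the form $(P\xi,\xi')_\Omega$ is symmetric and $(P\xi,\xi)_\Omega=2F(u^\xi)$. Applying (3.4) to $(u^*,p^*)$ and $(u^\xi,p^\xi)$ in both orders gives the second identity in (3.5). That identity says that the adjoint of $u_d\mapsto p^*(0)$ is the injective map $\xi\mapsto-u^\xi$, which proves the third statement.

Problem (1.3) minimizes the strictly convex, coercive functional $F(u)+\frac\eta2(Ru(0),u(0))_\Omega$ over $U$. By (3.3), its Euler equation describes the extremals with $p(0)+\eta Ru(0)=0$. It remains to insert $p(0)=p^*(0)+Pu(0)$. ∎

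By (3.4), the optimal value of either (1.2) or (1.3) is $\frac12(u_d,u_d-u)$, where $u$ is the respective optimal state. We denote by $(u^\circ,p^\circ)$ the extremal for $R=2I$.

## 4. Finite element discretization

Let $(\mathcal T_h)$ be a sequence of conforming, uniformly shape-regular simplicial meshes of $Q_T$, with element diameters $h_K$ and $h:=\max h_K\to0$. Fix $k\ge1$. Let $W_h\subset W$ be the space of continuous piecewise polynomials of degree at most $k$, and let $U_h:=W_h\cap U_0$. The Lagrange interpolant satisfies $\mathcal L_h\psi\to\psi$ in $W^{1,\infty}(Q_T)$ for $\psi\in\mathcal D$.

Let $\kappa_h$ obey the same bounds as $\kappa$ and converge to $\kappa$ in measure. This covers $\kappa_h=\kappa$. It also covers the interface-fitted coefficient of [1], which differs from $\kappa$ on a set of measure $O(h^2)$ [3, Lemma 3.2]. Replacing $\kappa$ by $\kappa_h$ defines $a_h$, $b_h$, and $\|w\|_h^2:=b_h(w,w)$. If $w_h\rightharpoonup w$ and $\varphi_h\rightharpoonup\varphi$ in $W$, dominated convergence gives

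$$
b_h(w_h,\varphi_h)=b(w,\varphi)+b_h(w_h-w,\varphi_h-\varphi)+o(1). \tag{4.1}
$$

Unless stated otherwise, the positive constants $c$ and $C$ depend only on $Q_T$, $\eta$, $k$, the bounds for $\kappa$ and $\mathbf v$, and the constants in the mesh assumptions.

### 4.1. The scheme and its energy defects

For a subspace $Y_h$ with $U_h\subset Y_h\subset W_h$, we seek $(u_h,p_h)\in U_h\times Y_h$ such that

$$
a_h(u_h,\varphi_h)+\eta^{-1}b_h(p_h,\varphi_h)=0\qquad\forall\varphi_h\in Y_h, \tag{4.2}
$$

$$
a_h(\phi_h,p_h)=(u_h-u_d,\phi_h)\qquad\forall\phi_h\in U_h. \tag{4.3}
$$

The equal-space scheme is the case $Y_h=U_h$. Solutions for two targets $u_d$ and $u_d'$ satisfy

$$
(u_h,u_h')+\eta^{-1}b_h(p_h,p_h')=(u_d,u_h'). \tag{4.4}
$$

This gives uniqueness, and hence existence. Taking $\varphi_h=u_h$ in (4.2) yields

$$
\|u_h\|_h^2+\tfrac12\|u_h(T)\|_\Omega^2+\eta^{-1}b_h(p_h,u_h)=0. \tag{4.5}
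$$

It follows that $\|u_h\|_h+\|p_h\|_h+\|u_h(T)\|_\Omega\le C\|u_d\|$. The discrete control and value are

$$
f_h:=-\eta^{-1}b_h(p_h,\cdot),\qquad J_h:=\tfrac12\|u_h-u_d\|^2+\tfrac1{2\eta}\|p_h\|_h^2=\tfrac12(u_d,u_d-u_h).
$$

Whenever $(u_h,p_h)\rightharpoonup(u,p)$ in $W\times W$ along a subsequence, we write $\tilde u_h:=u_h-u$ and $\tilde p_h:=p_h-p$, and take all limits along that subsequence.

**Lemma 4.1.** *For any choice of $Y_h$, every weak limit $(u,p)$ is an extremal. Put $u_0:=u(0)$ and $p_0:=p(0)$. For $\psi\in\mathcal D$,*

$$
a_h(u_h,\mathcal L_h\psi)+\eta^{-1}b_h(p_h,\mathcal L_h\psi)\to(u_0,\psi(0))_\Omega, \tag{4.6}
$$

$$
a_h(\mathcal L_h\psi,p_h)-(u_h-u_d,\mathcal L_h\psi)\to-(p_0,\psi(0))_\Omega. \tag{4.7}
$$

*Moreover,*

$$
\|\tilde u_h\|^2+\eta^{-1}\|\tilde p_h\|_h^2\to-(p_0,u_0)_\Omega, \tag{4.8}
$$

$$
\|\tilde u_h\|_h^2+\tfrac12\|\tilde u_h(T)\|_\Omega^2+\eta^{-1}b_h(\tilde p_h,\tilde u_h)\to-\tfrac12\|u_0\|_\Omega^2. \tag{4.9}
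$$

*Proof.* Let $g$ be a weak limit point of $u_h(T)$ in $L^2(\Omega)$. We integrate by parts in time and use $u_h(0)=0$. Along the corresponding subsequence, the left side of (4.6) tends to

$$
(g,\psi(T))_\Omega-(u,\partial_t\psi)+(\mathbf v\cdot\nabla u,\psi)+b(u+\eta^{-1}p,\psi).
$$

By (4.2), this vanishes when $\psi(0)=0$. Compactly supported $\psi$ give $u\in U$ and (3.1), and the remaining $\psi\in\mathcal D\cap U_0$ give $g=u(T)$. Thus $u_h(T)\rightharpoonup u(T)$, and integrating back proves (4.6). Passing to the limit in (4.3) gives (3.2), and (4.7) then follows from (3.3).

To obtain (4.8), split the quadratic terms of (4.4), with equal targets, by (4.1), and subtract (3.4). For (4.9), split (4.5) in the same way and subtract

$$
\|u\|_W^2+\tfrac12\|u(T)\|_\Omega^2+\eta^{-1}b(p,u)=\tfrac12\|u_0\|_\Omega^2,
$$

which follows from (2.1) and (3.1). ∎

**From now on, $Y_h=U_h$, except in Section 4.5.** We may then test (4.3) with $p_h$ itself.

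**Lemma 4.2.** *Along every weakly convergent subsequence,*

$$
\|\tilde p_h\|_h^2+\tfrac12\|p_h(T)\|_\Omega^2-(\tilde u_h,\tilde p_h)\to\tfrac12\|p_0\|_\Omega^2, \tag{4.10}
$$

$$
\|p_h(T)\|_\Omega^2+\|\sqrt t\,\tilde p_h\|_h^2\le C\|\tilde p_h\|\big(\|\tilde u_h\|+\|\tilde p_h\|_h\big)+o(1). \tag{4.11}
$$

*Proof.* The choices $\phi_h=p_h$ in (4.3) and $\phi=p$ in (3.3) give

$$
\|p_h\|_h^2+\tfrac12\|p_h(T)\|_\Omega^2=(u_h-u_d,p_h),\qquad \|p\|_W^2+\tfrac12\|p_0\|_\Omega^2=(u-u_d,p).
$$

Subtracting and using (4.1) proves (4.10).

Next, let $e_h:=\mathcal L_h(tp_h)-tp_h$. On an element $K$, the function $tp_h$ is a polynomial of degree at most $k+1$, and $|tp_h|_{H^{k+1}(K)}\le C|p_h|_{H^k(K)}$. Interpolation and inverse estimates therefore yield

$$
\|e_h\|_{L^2(K)}+h_K\|\mathrm De_h\|_{L^2(K)}\le Ch_K^2\|\mathrm Dp_h\|_{L^2(K)} .
$$

Hence $\|e_h\|\le Ch\|p_h\|$. For any $\psi\in\mathcal D$, the inverse estimate applied to $p_h-\mathcal L_h\psi$ also gives

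$$
\|\mathrm De_h\|\le C\|p_h-\mathcal L_h\psi\|+Ch\|\mathrm D\mathcal L_h\psi\|.
$$

Since $\psi$ may be arbitrarily close to $p$ in $L^2(Q_T)$, we get $\|\mathrm De_h\|\le C\|\tilde p_h\|+o(1)$. In particular, $e_h\rightharpoonup0$ in $H^1(Q_T)$. Thus $a_h(e_h,p)\to0$, and

$$
|a_h(e_h,p_h)|\le C\|\tilde p_h\|\,\|\tilde p_h\|_h+o(1).
$$

Testing (4.3) with $\mathcal L_h(tp_h)$ and (3.2) with $tp$, we find

$$
\tfrac T2\|p_h(T)\|_\Omega^2+\tfrac12\|p_h\|^2+b_h(tp_h,p_h)=(u_h-u_d,tp_h)-a_h(e_h,p_h)+o(1),
$$

$$
\tfrac12\|p\|^2+b(tp,p)=(u-u_d,tp).
$$

Their difference, together with (4.1), gives (4.11). ∎

### 4.2. The limit problems

**Theorem 4.3.** *There exist a subsequence of the meshes and a self-adjoint operator $R$ on $L^2(\Omega)$, with $2I\le R\le CI$, such that the following holds for every $u_d\in L^2(Q_T)$. The pair $(u_h,p_h)$ converges weakly in $W\times W$ to the extremal that solves (1.3). Furthermore, both*

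$$
\|u_h-u^*\|^2+\eta^{-1}\|p_h-p^*\|_h^2\qquad\text{and}\qquad 2(J^*-J_h)
$$

*converge to $\big((P+\eta R)^{-1}p^*(0),p^*(0)\big)_\Omega$.*

*Proof.* The linear maps $u_d\mapsto(u_h,p_h)$ are uniformly bounded on a separable space. A diagonal argument gives a subsequence along which they converge weakly for every $u_d$. The limit $(u,p)$ is an extremal that depends linearly on $u_d$. By Lemma 3.1,

$$
p_0=p^*(0)+Pu_0. \tag{4.12}
$$

We first compare $u_0$ and $p_0$. Adding $4\eta$ times (4.9) to (4.8) completes a square:

$$
\|\tilde u_h\|^2+\eta^{-1}\|\tilde p_h+2\eta\tilde u_h\|_h^2+2\eta\|\tilde u_h(T)\|_\Omega^2\to-(p_0,u_0)_\Omega-2\eta\|u_0\|_\Omega^2. \tag{4.13}
$$

On the other hand, by (4.11) and the Poincaré inequality, the left side of (4.10) is at most $C$ times the left side of (4.8), up to $o(1)$. Hence $\|p_0\|_\Omega^2\le-C(p_0,u_0)_\Omega$. We have shown that

$$
2\eta\|u_0\|_\Omega^2\le-(p_0,u_0)_\Omega,\qquad \|p_0\|_\Omega\le C\|u_0\|_\Omega. \tag{4.14}
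$$

Since $P$ is bounded and nonnegative, (4.12) and (4.14) imply

$$
2\eta\|u_0\|_\Omega\le\|p^*(0)\|_\Omega\le C\|u_0\|_\Omega.
$$

Consequently, $\Lambda p^*(0):=-u_0$ is a well-defined linear map. Its domain is dense by Lemma 3.1, so it extends to an operator on $L^2(\Omega)$ that is bounded above and below.

We next show that $\Lambda$ is symmetric. For two targets, (4.4) gives $(u_d,u_h')=(u_d',u_h)$, and hence $(u_d,u')=(u_d',u)$. By (3.4), this means $(p_0,u_0')_\Omega=(p_0',u_0)_\Omega$. The claim now follows from (4.12) and the symmetry of $P$.

A self-adjoint operator that is bounded below in norm is invertible. We may therefore set $R:=\eta^{-1}(\Lambda^{-1}-P)$, and (4.12) becomes $p_0=-\eta Ru_0$. By Lemma 3.1, the limit solves (1.3). As $u_d$ varies, the values $u_0=-\Lambda p^*(0)$ fill a dense subspace of $L^2(\Omega)$. Thus (4.14) gives $2I\le R\le CI$.

Finally, by (4.1), (3.5), and (4.8), the first quantity in the theorem tends to $(Pu_0-p_0,u_0)_\Omega=-(p^*(0),u_0)_\Omega$. The second equals $(u_d,u_h-u^*)$ and tends to $(u_d,u^{u_0})$. By (3.5), this is the same number. ∎

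**Corollary 4.4.** *For the whole mesh sequence,*

$$
c\|p^*(0)\|_\Omega^2\le\liminf_{h\to0}\,(J^*-J_h)\le\limsup_{h\to0}\,(J^*-J_h)\le\frac1{4\eta}\|p^*(0)\|_\Omega^2 .
$$

*If $p^*(0)=0$, then $(u_h,p_h)\to(u^*,p^*)$ in $W\times W$. If $p^*(0)\ne0$, no subsequence of $u_h$ or $f_h$ converges to $u^*$ or $f^*$, respectively, even weakly. In that case, neither $u_h$ nor $p_h$ has a strongly convergent subsequence in $W$.*

*Proof.* Theorem 4.3 applies to every subsequence, which gives the inequalities. If $p^*(0)=0$, then $u_0=p_0=0$, and (4.8)–(4.9) give strong convergence.

Otherwise, $u_0\ne0$, so $u\ne u^*$. By (3.2), also $p\ne p^*$, so the weak limit $-\eta^{-1}b(p,\cdot)$ of $f_h$ differs from $f^*$. If $\tilde u_h$ or $\tilde p_h$ tended to zero in $W$, the left side of (4.9) could not have a negative limit. ∎

The next lemma characterizes the case in which the lower bound for $R$ is attained.

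**Lemma 4.5.** *Along a weakly convergent subsequence, $\|\tilde p_h\|\to0$ if and only if $(u,p)=(u^\circ,p^\circ)$. In that case,*

$$
\|\tilde u_h\|\to0,\qquad \|\tilde p_h+2\eta\tilde u_h\|_h\to0,\qquad \|\sqrt t\,\tilde p_h\|_h\to0,\qquad \|\tilde u_h\|_h^2\to\tfrac12\|u_0\|_\Omega^2 .
$$

*Proof.* Suppose that $\|\tilde p_h\|\to0$. By (4.10) and (4.11), $\|\tilde p_h\|_h^2\to\frac12\|p_0\|_\Omega^2$. Now (4.8) and (4.13) give

$$
\|p_0\|_\Omega^2\le-2\eta(p_0,u_0)_\Omega,\qquad 4\eta^2\|u_0\|_\Omega^2\le-2\eta(p_0,u_0)_\Omega .
$$

Their sum reads $\|p_0+2\eta u_0\|_\Omega^2\le0$, so $(u,p)=(u^\circ,p^\circ)$.

Conversely, if $p_0=-2\eta u_0$, the limit in (4.13) is zero. This proves the first two displayed limits, and hence $\|\tilde p_h\|\to0$. The third follows from (4.11). The fourth follows from the second and from $\|\tilde p_h\|_h^2\to\frac12\|p_0\|_\Omega^2$. ∎

### 4.3. Oblique meshes

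A facet is *$\theta$-oblique* if its unit normal $(\mathbf n_x,n_t)$ satisfies $|\mathbf n_x|\ge\theta$. Two elements are *$(\theta,L)$-linked* if they are joined by a chain of at most $L$ elements in which consecutive members share a $\theta$-oblique facet.

We call a mesh sequence *oblique* if it is quasi-uniform and, for some fixed $\theta>0$ and $L$, any two elements with a common facet are $(\theta,L)$-linked. Facets of constant time are thus allowed, provided that one can walk around them in a few steps.

For almost every $x\in\Omega$, the line $\{x\}\times(0,T)$ changes elements only by crossing the relative interior of a facet. We consider only such $x$.

**Lemma 4.6.** *Let the meshes be quasi-uniform, and fix $\theta$, $L$, and $M\ge1$. For $w_h\in W_h$, let $G(z)$ be the maximum of $|\nabla w_h|$ over all elements within distance $(M+L)h$ of $z$. Then*

$$
\|G\|_{L^s(Q_T)}\le C_M\|\nabla w_h\|_{L^s(Q_T)},\qquad s=1,2.
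$$

*Let $\{x\}\times\mathcal I$ be a segment of length at most $Mh$ on which consecutive elements are $(\theta,L)$-linked. Then there is a polynomial $q$ of degree at most $k$ such that*

$$
|w_h(x,t)-q(t)|+h|\partial_tw_h(x,t)-q'(t)|\le C_Mh\,G(x,t)\quad\text{for a.e. }t\in\mathcal I .
$$

*Proof.* The bound on $G$ follows from elementwise inverse estimates and finite overlap.

Choose a ball $B$ of radius $(M+L+1)h$ that contains the segment and all the linking chains. It contains at most $C_M$ elements. Let $K,K'\subset B$ share a $\theta$-oblique facet, and let $d$ be the difference of the polynomials representing $w_h$ on $K$ and $K'$. Then $d$ vanishes on the hyperplane of the facet.

Every point of $B$ can be joined to this hyperplane by a segment parallel to $(\mathbf n_x,0)$, of length at most $\operatorname{diam}(B)/\theta$. Integrating along it involves only the spatial gradient of $d$. Equivalence of norms on polynomials, after scaling, gives

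$$
\|\partial_td\|_{L^\infty(B)}\le Ch^{-1}\|d\|_{L^\infty(B)}\le C_M\|\nabla w_h\|_{L^\infty(K\cup K')} .
$$

Let $q$ represent $w_h(x,\cdot)$ on the first element of the segment. Summing the last estimate along the chains proves the claim. ∎

**Theorem 4.7.** *On an oblique mesh sequence, $R=2I$. For every $u_d\in L^2(Q_T)$, the whole sequence $(u_h,p_h)$ converges to $(u^\circ,p^\circ)$ in $L^2(Q_T)^2$, and in $L^2(\delta,T;H_0^1(\Omega))^2$ for every $\delta\in(0,T)$. Moreover,*

$$
\|u_h-u^\circ\|_h^2\to\tfrac12\|u^\circ(0)\|_\Omega^2,\qquad \|p_h-p^\circ\|_h^2\to\tfrac12\|p^\circ(0)\|_\Omega^2 .
$$

*Proof.* By Lemma 4.5, it suffices to prove $\|\tilde p_h\|\to0$ along every weakly convergent subsequence. The mesh will control the highest temporal frequencies, and the equation will control the intermediate ones.

For fixed $M$ and small $h$, divide $(0,T)$ into intervals $\mathcal I$ of length between $Mh/2$ and $Mh$. Lemma 4.6 and the inequality $\|q'\|_{L^2(\mathcal I)}\le C|\mathcal I|^{-1}\|q\|_{L^2(\mathcal I)}$ give

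$$
h\|\partial_tp_h\|\le CM^{-1}\|p_h\|+C_Mh\|\nabla p_h\| .
$$

Letting first $h\to0$ and then $M\to\infty$, we obtain $h\|\partial_tp_h\|\to0$.

Fix $\zeta\in C_0^\infty(\Omega)$, and let constants now depend also on $\zeta$ and $u_d$. Expand

$$
g_h(t):=(p_h(t),\zeta)_\Omega=\sum_{j\ge0}c_{h,j}\cos(\tau_jt),\qquad \tau_j:=j\pi/T .
$$

Let $\chi$ be a finite combination of the functions $\sin(\tau_jt)$. Then $\chi\zeta\in H_0^1(Q_T)\cap H^2(Q_T)$. Its Scott–Zhang interpolant [13] lies in $U_h$ and has $H^1(Q_T)$-error at most $Ch\|\chi''\|_{L^2(0,T)}$. Testing (4.3) with this interpolant yields

$$
\Big|\int_0^Tg_h\chi'\,\mathrm dt\Big|\le C\big(\|\chi\|_{L^2(0,T)}+h\|\chi''\|_{L^2(0,T)}\big).
$$

Choose $\chi=\sum\tau_j^{-1}c_{h,j}\sin(\tau_jt)$, with the sum over $M\le\tau_j\le(Mh)^{-1}$. If $\Sigma$ denotes the sum of $c_{h,j}^2$ over this range, we get $\Sigma\le CM^{-1}\Sigma^{1/2}$. The higher frequencies satisfy

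$$
\sum_{\tau_j>(Mh)^{-1}}c_{h,j}^2\le CM^2h^2\|\partial_tp_h\|^2\to0 .
$$

Hence $\limsup_{h\to0}\sum_{\tau_j\ge M}c_{h,j}^2\le CM^{-2}$ for every $M$. The weakly convergent sequence $g_h$ therefore converges strongly in $L^2(0,T)$.

By density, $(\tilde p_h(\cdot),\zeta)_\Omega\to0$ in $L^2(0,T)$ for every $\zeta\in L^2(\Omega)$. We apply this to the first $n$ eigenfunctions of the Dirichlet Laplacian on $\Omega$, whose eigenvalues are $\lambda_1\le\lambda_2\le\cdots$. It gives $\limsup\|\tilde p_h\|^2\le\lambda_{n+1}^{-1}\sup_h\|\nabla\tilde p_h\|^2$. Letting $n\to\infty$ finishes the proof. ∎

Thus the discrete state passes from $0$ to $u^\circ(0)$ in a layer of vanishing width. The limiting energy of this layer is $\frac12\|u^\circ(0)\|_\Omega^2$ on every oblique sequence.

### 4.4. Layered meshes

Let $\omega\subset\Omega$ be open and nonempty. A quasi-uniform sequence is *layered over $\omega$* if there is $T_0\in(0,T]$ with the following property. For each mesh, there are levels $0=t_0<t_1<\dots<t_N=T$ such that every element meeting $\omega\times(0,T_0)$ has all its vertices on two consecutive levels. Subdividing a tensor-product mesh into simplices without adding vertices gives the standard example, with $\omega=\Omega$.

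**Theorem 4.8.** *Let the meshes be layered over $\omega$. If a subsequence of $u_h$ converges weakly to $u^\circ$, then $u^\circ(0)=0$ in $\omega$. In particular, every operator $R$ from Theorem 4.3 differs from $2I$. If $\omega=\Omega$ and $p^*(0)\ne0$, every weak limit point of $u_h$ differs from both $u^*$ and $u^\circ$.*

*Proof.* Suppose that $u_h\rightharpoonup u^\circ$. By (3.1), also $p_h\rightharpoonup p^\circ$. Lemma 4.5 gives $u_h\to u^\circ$ and $\sqrt t\,\nabla\tilde p_h\to0$ in $L^2(Q_T)$. Since $\nabla\tilde p_h$ is bounded in $L^2(Q_T)$, it follows that $\nabla\tilde p_h\to0$ in $L^1(Q_T)$.

On $[t_{n-1},t_n]$, let $\sigma_h$ be $(-1)^{kn}$ times the Legendre polynomial of degree $k$, normalized to equal $1$ at $t_n$. Then $\sigma_h$ is continuous, $|\sigma_h|\le1$, and $\sigma_h(0)=1$. Take $\psi\in\mathcal D$ supported in $\omega\times[0,T_0)$, and put

$$
\phi_h:=\mathcal L_h(\sigma_h\psi),\qquad r_h:=\phi_h-\sigma_h\psi.
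$$

On an element $K$ meeting the support of $\psi$, we have $r_h=(\mathcal L_h-I)\big(\sigma_h(\psi-\psi(z_K))\big)$ for any $z_K\in K$. Hence $|r_h|+h|\mathrm Dr_h|\le C_\psi h$. Therefore $\nabla\phi_h$ is uniformly bounded. Since $\sigma_h$ has mean zero on each layer, $\phi_h\rightharpoonup0$ in $W$.

We claim that, for small $h$,

$$
|a_h(\phi_h,w_h)|\le C_\psi\|\nabla w_h\|_{L^1(Q_T)}\qquad\forall w_h\in U_h. \tag{4.15}
$$

By the preceding bounds and the Poincaré inequality in $L^1$, only the term $(\partial_t(\sigma_h\psi),w_h)=-(\sigma_h\psi,\partial_tw_h)$ needs attention.

The relevant layers have thickness between $ch$ and $h$. A facet crossed inside such a layer contains an edge joining its two levels, so it is $\theta$-oblique for a fixed $\theta$. Lemma 4.6 thus applies to each segment $\{x\}\times(t_{n-1},t_n)$ that meets the support of $\psi$. Since $\sigma_h$ is orthogonal to $q'$,

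$$
\int_{t_{n-1}}^{t_n}\sigma_h\psi\,\partial_tw_h\,\mathrm dt=\int_{t_{n-1}}^{t_n}\sigma_h\Big[\big(\psi-\psi(x,t_n)\big)\partial_tw_h+\psi(x,t_n)\big(\partial_tw_h-q'\big)\Big]\mathrm dt .
$$

The last integrand is bounded by $C_\psi(h|\partial_tw_h|+G)$. Summation, integration in $x$, and an inverse estimate prove (4.15).

For $\zeta\in\mathcal D\cap U_0$, integration by parts and $\phi_h\rightharpoonup0$ give $a_h(\phi_h,\mathcal L_h\zeta)\to0$. Applying (4.15) to $p_h-\mathcal L_h\zeta$ and letting $\zeta\to p^\circ$ in $W$, we conclude that $a_h(\phi_h,p_h)\to0$. Also, $(u_h-u_d,\phi_h)\to0$.

Now test (4.3) with $\mathcal L_h\psi-\phi_h\in U_h$. By (4.7), the limit is $(p^\circ(0),\psi(0))_\Omega=0$. Hence $p^\circ(0)=-2\eta u^\circ(0)$ vanishes in $\omega$. The remaining statements follow from the density of the values $u_0$ in the proof of Theorem 4.3 and from Lemma 3.1. ∎

**Remark 4.9.** Every quasi-uniform sequence becomes oblique after moving its vertices by at most $\varepsilon h$, for any small fixed $\varepsilon>0$. Color the vertices with $n_c$ colors, where $n_c$ is independent of $h$, so that neighbors have different colors. Move each vertex of color $i$ with $0<t<T$ in time, to the nearest point of $\varepsilon h(i/n_c+\mathbb Z)$.

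For small $\varepsilon$, the result is again a quasi-uniform triangulation of $Q_T$. Each interior facet now contains an edge of temporal extent at least $\varepsilon h/n_c$, and is therefore $\theta$-oblique with $\theta$ independent of $h$. Consequently, when $p^*(0)\neq0$, such a perturbation changes the limit on any sequence layered over $\Omega$. Alternating between the two sequences gives discrete states that do not converge even weakly.

### 4.5. Enlarged adjoint spaces

**Theorem 4.10.** *Let $U_h\subset Y_h\subset W_h$.*

1. *Let $\psi_1,\psi_2,\ldots\in\mathcal D$ have initial values that span a dense subspace of $L^2(\Omega)$. Suppose that, for each $j$, $\mathcal L_h\psi_j\in Y_h$ when $h$ is small. Then $(u_h,p_h)\to(u^*,p^*)$ in $W\times W$ for every $u_d\in L^2(Q_T)$.*

2. *If $u_h\rightharpoonup u^*$ for every $u_d\in L^2(Q_T)$, then $\dim Y_h-\dim U_h\to\infty$.*

*Proof.* In the first case, (4.2) and (4.6) force $u_0=0$ for every weak limit. Strong convergence then follows from (4.8) and (4.9).

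For the second statement, suppose that $\dim Y_h-\dim U_h\le n$ along a subsequence, and pass to a further subsequence as in Theorem 4.3. If the equal-space solution satisfies the at most $n$ additional equations in (4.2), it also solves the enlarged scheme. The two maps $u_d\mapsto u_h$ therefore differ by an operator of rank at most $n$. This property survives weak operator limits, because it is expressed by the vanishing of all minors of order $n+1$. But the limit of the difference is $u_d\mapsto u^{u_0}$. It has infinite rank, since the values $u_0$ are dense and $\xi\mapsto u^\xi$ is injective. ∎

The first statement includes $Y_h=W_h$, the scheme analyzed in [1]. It also includes $Y_h=U_h+\operatorname{span}\{\mathcal L_h\psi_j:j\le n_h\}$, with $n_h\to\infty$ arbitrarily slowly.

## 5. Examples

In this section, $Y_h=U_h$, $m=1$, $\kappa=\kappa_h=1$, and $\mathbf v=0$. Both examples are solved analytically.

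### 5.1. Example 1

We determine $R$ on the simplest layered meshes. Its excess over $2I$ is the cost of a null control problem whose velocity comes from the mesh alone.

**Theorem 5.1.** *Let $k=1$. Divide $Q_T$ into rectangles of size $\Delta x\times\Delta t$ with a fixed aspect ratio, and cut each along its diagonal of positive slope. Put $\nu:=2\Delta x/(3\Delta t)$. Then Theorem 4.3 holds for the whole sequence, with*

$$
(R\xi,\xi)_\Omega=2\|\xi\|_\Omega^2+\min_{w\in U_T,\ w(0)=\xi}\Big\{\frac1{3\eta}\|w\|^2+\|\partial_tw+\nu\partial_xw-\partial_x^2w\|_{W'}^2\Big\}. \tag{5.1}
$$

*Proof.* For $w_h\in W_h$ with nodal values $w_i^n$ at $(x_i,t_n)$, let $\hat w_h\in W_h$ have the values $\hat w_i^n:=(-1)^nw_i^n$. This map is an involution. It preserves $b$, because each triangle has a horizontal edge. For $\psi\in\mathcal D$, write $\psi_h:=\mathcal L_h\psi$.

Summing over the two triangles at each vertical edge gives

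$$
(\partial_tw_h,\hat\psi_h)=\frac{\Delta x}6\sum_{i,n}\big(\hat w_i^{n+1}+\hat w_i^n\big)\big(2\psi_i^{n+1}-2\psi_i^n+\psi_{i+1}^{n+1}-\psi_{i-1}^n\big).
$$

The last factor equals $3\Delta t\,(\partial_t\psi+\nu\partial_x\psi)(x_i,t_n)+O(h^2)$. On a triangle $K$ with horizontal edge $AB$, we also have

$$
\int_Kw_h\hat\psi_h=\frac{|K|}6\,\psi(A)\big(\hat w_h(A)+\hat w_h(B)\big)+O(h)\|w_h\|_{L^1(K)} .
$$

Each interior nodal basis function has integral $\Delta x\Delta t$. Consequently, if $\hat w_h\rightharpoonup\hat w$ in $W$, then

$$
(\partial_tw_h,\hat\psi_h)\to(\hat w,\partial_t\psi+\nu\partial_x\psi),\qquad (w_h,\hat\psi_h)\to\tfrac13(\hat w,\psi),\qquad b(w_h,\hat\psi_h)\to b(\hat w,\psi).
$$

Take a subsequence as in Theorem 4.3 and fix $u_d$. After a further extraction, $(\hat u_h,\hat p_h)\rightharpoonup(\hat u,\hat p)$ in $W\times W$. Testing (4.2) with $\psi_h-\hat\psi_h\in U_h$ and using (4.6), we obtain

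$$
(\hat u,\partial_t\psi+\nu\partial_x\psi)+b(\hat u+\eta^{-1}\hat p,\psi)=(u_0,\psi(0))_\Omega\qquad\forall\psi\in\mathcal D .
$$

Put $\mathcal Bw:=-\partial_tw-\nu\partial_xw-\partial_x^2w$. The last identity says that $\hat u\in U_T$, $\hat u(0)=-u_0$, and $\mathcal B\hat u=-\eta^{-1}b(\hat p,\cdot)$.

Next, use the same test function in (4.3), with $\psi(T)=0$. We integrate the term $(\partial_t\hat\psi_h,p_h)$ by parts, and use (4.7) and $\hat\psi_h\rightharpoonup0$. This gives

$$
\langle\mathcal B\psi,\hat p\rangle-\tfrac13(\hat u,\psi)=-(p_0,\psi(0))_\Omega .
$$

Eliminating $\hat p$ and using density, we arrive at

$$
\tfrac13(\hat u,\psi)+\eta(\mathcal B\hat u,\mathcal B\psi)_{W'}=(p_0,\psi(0))_\Omega\qquad\forall\psi\in U_T .
$$

Thus $-\hat u$ minimizes $\frac13\|w\|^2+\eta\|\mathcal Bw\|_{W'}^2$ among all $w\in U_T$ with $w(0)=u_0$. The choice $\psi=\hat u$ shows that the minimum is $-(p_0,u_0)_\Omega=\eta(Ru_0,u_0)_\Omega$.

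For $w\in U_T$, expanding both squares gives

$$
\|\mathcal Bw\|_{W'}^2=\|\partial_tw+\nu\partial_xw-\partial_x^2w\|_{W'}^2+2\|w(0)\|_\Omega^2 .
$$

This proves (5.1) on the dense set of values $u_0$. The right side of (5.1) is a bounded quadratic form, as the competitor $w=(1-t/T)u^\xi$ shows. Hence (5.1) holds for all $\xi$. Since $R$ does not depend on the subsequence, the whole sequence converges weakly. ∎

### 5.2. Example 2

To see the size of the effect, take $\Omega=(0,\pi)$, $T=1$, and $u_d=\sin x$. Put $\mu:=\sqrt{1+1/\eta}$. The function $u=(1+\eta)^{-1}(1-\gamma(t))\sin x$ is the state of an extremal when $\gamma''=\mu^2\gamma$ and $\gamma'(1)+\gamma(1)=1$. The initial condition is $\gamma(0)=1$ for $u^*$, and $\gamma(0)-\gamma'(0)=1$ for $u^\circ$. Therefore

$$
\gamma^*(t)=\frac{\mu\cosh(\mu(1-t))+\sinh(\mu(1-t))+\sinh(\mu t)}{\mu\cosh\mu+\sinh\mu},\qquad 
\gamma^\circ(t)=\frac{\cosh(\mu(t-\frac12))}{\cosh\frac\mu2+\mu\sinh\frac\mu2}.
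$$

In both cases, the optimal value is $\frac{\pi}{4(1+\eta)}\big(\eta+\int_0^1\gamma\,\mathrm dt\big)$. This gives the following comparison.

| | Problem (1.2) | Limit on oblique meshes |
|---|---|---|
| Initial state for $\eta=10^{-2}$ | $0$ | $\approx0.90\sin x$ |
| Optimal value for $\eta=10^{-2}$ | $\approx0.092$ | $\approx0.022$ |
| Optimal value as $\eta\to0$ | $\sim\frac\pi4\sqrt\eta$ | $\sim\frac{3\pi}4\eta$ |

The effect can nevertheless go unnoticed in tests. In the first experiment of [1], the prescribed adjoint satisfies $\|p^*(0)\|_\Omega\le2\eta$, with $\eta=10^{-6}$. For an initial adjoint of this size, Theorem 4.3 bounds the limiting $L^2$-error of the state by $\sqrt{2\eta}<1.5\cdot10^{-3}$. The second experiment compares with a finer solution of the same scheme, which does not test which problem is being solved.
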